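\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}^2}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Rm}{\mathcal{R}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\dB}{\overleftarrow{dB}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lab}{\mathsf{j}}

\begin{document}

\begin{center}
{\large\bf Sufficient conditions for optimal control of forward-backward\\ doubly stochastic differential equations with jumps,\\ and when they are necessary}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
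\end{center}

\begin{abstract}
We study the control of a fully coupled multi-dimensional forward-backward doubly stochastic differential equation with jumps. The coefficients are random, all of them may contain the control, and the control domain is any Borel set. We prove a sufficient maximum principle in which concavity is required only of a corrected and partially maximized Hamiltonian. It contains the theorem of Al-Hussein and Gherbal for convex domains; for nonconvex domains we show that their statement fails.

Suppose that the state equation is $L^2$-stable and that the noise coefficients and the running cost satisfy an absorption condition at infinity. Then the maximum condition is also necessary, and an explicit relaxation has the same value as the original problem. No second-order adjoint equation appears. When absorption holds in all directions, which requires freely controlled noise and a subquadratic cost, three supporting-plane inequalities characterize global optimality with no convexity or concavity assumption.
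\end{abstract}

\section{Introduction}\label{sec1}

The theory of coupled forward-backward stochastic differential equations (FBSDEs) began with Antonelli \cite{Ant}, and Peng and Wu \cite{PW} developed its monotone version with a view to optimal control. If the control enters the noise and ranges over a nonconvex set, necessary conditions involve a second-order adjoint process. This was discovered by Peng \cite{Peng}, and extended to jumps by Tang and Li \cite{TL} and to coupled FBSDEs by Hu, Ji and Xue \cite{HJX}; see also \cite{WSS}. Sufficient conditions usually rest on concavity of the Hamiltonian or, following Arrow, of its maximum over the control \cite{SS,FOS}. Zhou \cite{Zhou} combined concavity with Peng's maximum condition.

Backward doubly stochastic equations are due to Pardoux and Peng \cite{PP}. Their forward-backward version (FBDSDEs) is due to Peng and Shi \cite{PS}, and Zhu and Shi \cite{ZhuShi} added jumps. Han, Peng and Wu \cite{HPW} obtained a maximum principle for backward doubly stochastic systems. For continuous FBDSDEs, Zhang and Shi treated nonconvex domains with uncontrolled noise in \cite{ZS1}, and convex domains with controlled noise in \cite{ZS2}. Later work covers Hilbert spaces \cite{AG14} and mean-field systems on convex domains \cite{SW}. Optimality conditions for relaxed and strict controls are the subject of \cite{AG20}, whose full text we have not been able to consult; see \cite{Bah} for FBSDEs.

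Our starting point is the main theorem of Al-Hussein and Gherbal \cite{AG}. It concerns the system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
dy_t&=b\,dt+\sigma\,dW_t+\int_\Theta\varphi(\rho)\,\tilde N(d\rho,dt)-z_t\,\dB_t,\\
dY_t&=-f\,dt-g\,\dB_t+Z_t\,dW_t+\int_\Theta k_t(\rho)\,\tilde N(d\rho,dt),\\
y_0&=y^\circ\in\R^n,\qquad Y_T=h(y_T)\in\R^m,
\end{aligned}\right.
\end{equation}
where $b,\sigma,\varphi,f,g$ are evaluated at $(t,y_t,Y_t,z_t,Z_t,k_t,v_t)$, and the cost
\begin{equation}\label{cost}
J(v)=\E\Big[\int_0^T\ell(t,y_t,Y_t,z_t,Z_t,k_t,v_t)\,dt+\beta(y_T)+\gamma(Y_0)\Big].
\end{equation}
For affine $h$, it states that a control maximizing the Hamiltonian $H$ is optimal if $\beta,\gamma$ are convex and $H$ is jointly concave in $(y,Y,z,Z,k,v)$. Its proof needs the control domain $U$ to be convex, and Example~\ref{exA} shows that the statement needs this too. We ask how far these conditions can be weakened, and when the weakened conditions describe exactly the optimal controls. Theorem~\ref{main} gives three answers.

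\begin{itemize}
\item[(a)] For arbitrary $U$ and nonlinear $h$, we prove a sufficient condition in which $H$ is corrected by a quadratic form and then maximized over a family of directions. Concavity is needed only in the remaining directions. The result applies to some problems with $H$ strictly convex in $z$ and $\beta$ strictly concave.
\item[(b)] Under a stability estimate (A2) and an absorption condition (A3), the maximum condition of (a) is also necessary. For instance, let $\sigma,\varphi,g$ grow sublinearly and $\ell$ subquadratically in $(z,Z,k)$, and assume (A2). Then the ordinary first-order maximum condition is necessary, although the noise is controlled and $U$ is not convex. With Arrow's concavity, affine $h$ and convex $\beta,\gamma$, it is equivalent to optimality.
\item[(c)] If (A2) holds and (A3) holds in all directions, then the conditions of \cite{AG}, written as supporting-plane inequalities, are necessary and sufficient. Nothing is assumed to be convex or concave. This applies to a class of systems with subquadratic cost in which one column of $\sigma$ and one column of $g$ are free controls.
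\end{itemize}
Under (A2) and (A3) we also identify the value with that of a relaxed problem (Theorem~\ref{relax}). Condition (A3) is an additional structural hypothesis, and we do not claim necessity for every monotone system. Examples~\ref{exB} and~\ref{exC} show that the ordinary maximum condition is not necessary in general.

Part (a) combines Arrow's argument, the supporting-plane condition of Leitmann and Stalford \cite{LS}, and a quadratic verification function in the manner of Krotov \cite{Kro}. Parts (b) and (c) use chattering. For ordinary diffusions, chattering does not average the noise coefficient linearly and leads to martingale measures \cite{BMM}. Here, however, the information forgets $B$ as time increases and forgets $W$ as time decreases. We choose the control by the sum of two random keys, one read from $W$ just before a short interval and one from $B$ just after it. This is the jointly controlled lottery of game theory \cite{AM}. The fluctuation it creates is erased when either key is forgotten. Our main tools are Lemmas~\ref{keys} and~\ref{mix}, which carry this out for nonlinear noise coefficients with jumps.

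Section~\ref{sec2} contains the setting and the assumptions. Section~\ref{sec3} introduces the adjoint equations, states the results and gives examples. The results are proved in Section~\ref{sec4}.

\section{Formulation of the problem and assumptions}\label{sec2}

On a complete probability space, let $W$ and $B$ be Brownian motions of dimensions $d,l\ge1$, and let $\tilde N$ be a compensated Poisson measure with intensity $\nu(d\rho)dt$ on $\Theta\times[0,T]$. The three are independent, $\nu$ is $\sigma$-finite, and $L^2(\nu)$ is separable. Write $M=(W,\tilde N)$. Let $\F^M_{s,t}$ and $\F^B_{s,t}$ be the completed $\sigma$-fields generated by the increments on $[s,t]$, and put
\[
\F^M_t=\F^M_{0,t},\qquad \F_t=\F^M_t\vee\F^B_{t,T}.
\]
Let $\mathcal P$ be the $dt\otimes d\mathbb P$-completion of the $\sigma$-field of measurable subsets of $[0,T]\times\Omega$ whose $t$-sections lie in $\F_t$, and let $\M=L^2(\mathcal P)$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable or of a process. The abbreviation a.e.\ refers to $dt\otimes d\mathbb P$.

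For a Euclidean space $E$, the integrands of $dM$ take values in $E^M=E^d\times L^2_\nu(E)$ and those of $\dB$ in $E^B=E^l$. Integrals are computed with versions that are predictable for $(\F^M_t\vee\F^B_{0,T})$, respectively for the backward filtration $(\F^M_T\vee\F^B_{t,T})$. For $\xi\in E$, the elements $[\xi]_M\in E^M$ and $[\xi]_B\in E^B$ have first Brownian column $\xi$ and all other entries zero. Matrices act on these spaces entrywise.

An \emph{It\^o process} is a process with $X_t\in L^2(\F_t)$ for all $t$ and
\[
dX_t=A_t\,dt+S_t\,dM_t-G_t\,\dB_t,\qquad A,S,G\in\M .
\]
We put $DX=(X,A,S,G)$. We use three standard facts, which follow from It\^o's isometry and martingale representation as in \cite{PP}; see \cite{ZhuShi} for jumps.
\begin{itemize}
\item[(F1)] For two It\^o processes and $s<s'$,
\[
\E\ip{X_{s'}}{X'_{s'}}-\E\ip{X_s}{X'_s}
=\E\int_s^{s'}\big(\ip{X}{A'}+\ip{A}{X'}+\ip{S}{S'}-\ip{G}{G'}\big)dt .
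\]
\item[(F2)] Any data $(X_0,A,S)$ determine a unique It\^o process, and so do any data $(X_T,A,G)$.
\item[(F3)] For $\eta_0\in L^2(\F_0)$ and $\eta_T\in L^2(\F_T)$, the It\^o process
\[
\mathcal I(\eta_0,\eta_T)_t=(1-t/T)\,\E[\eta_0|\F^B_{t,T}]+(t/T)\,\E[\eta_T|\F^M_t]
\]
joins $\eta_0$ to $\eta_T$, and $\|D\mathcal I\|\le C(\|\eta_0\|+\|\eta_T\|)$.
\end{itemize}

Let $U$ be a nonempty Borel subset of a Euclidean space, and let $\Uad$ be the set of $U$-valued processes in $\M$. A control is \emph{optimal} if it minimizes $J$ on $\Uad$. Set
\begin{gather*}
x=(y,Y),\qquad \theta=(z,Z,k),\qquad \zeta=(x,\theta),\\
a=(b,-f),\qquad S=\big((\sigma,\varphi),(Z,k)\big),\qquad G=(z,g),\qquad \Psi(t,\zeta,v)=(x,a,S,G).
\end{gather*}
Thus $\Psi$ takes values in $\mathbb J=\R^{n+m}\times\R^{n+m}\times(\R^{n+m})^M\times(\R^{n+m})^B$. Let $\mathcal X$ be the set of It\^o processes $X=(X^y,X^Y)$ with $X^y_0=y^\circ$ and $X^Y_T=h(X^y_T)$. Then (\ref{sys}) reads
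\[
x\in\mathcal X,\qquad Dx=\Psi(\zeta,v),
\]
where, as often below, we omit $t$. For $\mathbb J$-valued processes we also use the norm
\[
\|(X,A,S,G)\|_*=\|X\|+\int_0^T\|A_t\|\,dt+\|S\|+\|G\| .
\]

\begin{itemize}
\item[(A1)] $\Psi$ and $\ell$ are $\mathcal P$-measurable, continuous in $(\zeta,v)$ and $C^1$ in $\zeta$, with $\Psi_\zeta$ bounded. There are $\chi\in\M$ with $\chi\ge1$ and $\lambda\in(0,1]$ such that
\begin{gather*}
|\Psi(t,0,v)|^2+|\ell(t,0,v)|\le C(\chi_t^2+|v|^2),\qquad
|\ell_\zeta(t,\zeta,v)|\le C\big(\chi_t+\Upsilon(\zeta,v)\big),\\
\Upsilon(\zeta,v):=1+|x|+(|\theta|+|v|)^\lambda .
\end{gather*}
The map $h$ is $\F_T$-measurable and $C^1$, with bounded derivative and $h(0)\in L^2$. The functions $\beta,\gamma$ are $C^1$, with gradients of linear growth. For each $v\in\Uad$, (\ref{sys}) has a unique solution $\zeta^v=(x^v,\theta^v)\in\M$.
\item[(A2)] There is $C$ such that, for all $v\in\Uad$, $X\in\mathcal X$ and $\tilde\zeta\in\M$,
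\[
\|\tilde\zeta-\zeta^v\|+\|X_0-x^v_0\|+\|X_T-x^v_T\|\le C\,\|DX-\Psi(\tilde\zeta,v)\|_* .
\]
\end{itemize}
The setting of \cite{AG} is covered by (A1) with $\lambda=1$. Conditions for solvability are given in \cite[Theorem 3.2]{ZhuShi}. Assumption (A2) is the usual a priori estimate, and the next lemma checks it in three cases. There $\Delta$ denotes a difference between two states with the same $(t,\omega,v)$, $R$ is an $m\times n$ matrix, and
\[
\mathfrak m=\ip{R\Delta b}{\Delta Y}-\ip{R\Delta y}{\Delta f}+\ip{R\Delta(\sigma,\varphi)}{\Delta(Z,k)}-\ip{R\Delta z}{\Delta g}.
\]

\begin{lemma}\label{stab}
Under (A1), each of the following implies (A2). Here $c>0$ and $\alpha<1$.
\begin{itemize}
\item[(1)] $\mathfrak m\le-c|\Delta\zeta|^2$ and $\ip{R\Delta y}{\Delta h}\ge0$.
\item[(2)] $\mathfrak m\le-c(|\Delta y|^2+|\Delta z|^2)$, $\ip{R\Delta y}{\Delta h}\ge c|\Delta y|^2$, and $g$ is $\alpha$-Lipschitz in $(Z,k)$.
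\item[(3)] $b,\sigma,\varphi$ do not depend on $(Y,Z,k)$, the pair $(\sigma,\varphi)$ is $\alpha$-Lipschitz in $z$, and $g$ is $\alpha$-Lipschitz in $(Z,k)$.
\end{itemize}
\end{lemma}

\begin{proof}
Take differences between $\tilde\zeta$ and $\zeta^v$. Put $\hat X=X-x^v$, $K=\|\Delta\zeta\|$ and $\varepsilon=\|D\hat X-\Delta\Psi\|_*$. Both $\|\hat X\|$ and $\|\hat X_t-\hat X_s\|$ are at most $C(K+\varepsilon)$, and hence so is $\sup_t\|\hat X_t\|$. Replacing $D\hat X$ by $\Delta\Psi$ on the right of (F1) therefore causes an error of at most $C\varepsilon(K+\varepsilon)$.

In case (1), (F1) for $\ip{R\hat X^y}{\hat X^Y}$ gives $K^2\le C\varepsilon(K+\varepsilon)$. In case (2) it gives this bound for $\|\hat X^y_T\|^2+\|\Delta y\|^2+\|\Delta z\|^2$. In case (3), (F1) for $|\hat X^y|^2$ and Gronwall's lemma do the same. In cases (2) and (3), (F1) for $|\hat X^Y|^2$ and Gronwall's lemma then bound the other components. Thus $K\le C\varepsilon$ in all cases.
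\end{proof}

Our conditions depend on a \emph{triple} $(E_+,E_-,\Gamma)$. Here $E_\pm$ are linear subspaces of $\R^{n+m}$, and $t\mapsto\Gamma_t$ is a nonrandom $C^1$ family of symmetric $(n+m)\times(n+m)$ matrices. Put
\[
E_0=E_+\cap E_-,\qquad \mathbb K=E_0\times\R^{n+m}\times E_+^M\times E_-^B\subset\mathbb J ,
\]
and let $\varpi$ be the orthogonal projection onto $\mathbb K^\perp$. The space $\mathbb K$ will consist of the directions in which chattering is possible. Define a quadratic form on $\mathbb J$ by
\[
\N_t(x,a,S,G)=\tfrac12\ip{\dot\Gamma_tx}{x}+\ip{\Gamma_tx}{a}+\tfrac12\ip{\Gamma_tS}{S}-\tfrac12\ip{\Gamma_tG}{G}.
\]
By (F1), every It\^o process satisfies
\begin{equation}\label{null}
\E\int_0^T\N_t(DX_t)\,dt=\tfrac12\E\ip{\Gamma_TX_T}{X_T}-\tfrac12\E\ip{\Gamma_0X_0}{X_0}.
\end{equation}

In growth conditions, $o(s^i)$ with $i=1,2$ denotes a quantity bounded by $\varepsilon s^i+C_\varepsilon\chi_t^i$ for every $\varepsilon>0$.

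\begin{itemize}
\item[(A3)] (\emph{Absorption.}) There are $\alpha<1$ and nonrandom Borel maps $F_+:[0,T]\times E_+\to E_+^M$ and $F_-:[0,T]\times E_-\to E_-^B$, which are $\alpha$-Lipschitz in the second variable and vanish at $0$, with the following property. Put
\[
\mathsf n_+(t,\xi)=\big(F_+(t,\xi),[\xi]_B\big),\qquad \mathsf n_-(t,\xi)=\big([\xi]_M,F_-(t,\xi)\big).
\]
For each sign there are $\mathcal P\otimes\mathcal B(E_\pm)$-measurable functions $\zeta^\pm=(0,\theta^\pm)$ and $v^\pm\in U$ of $(t,\omega,\xi)$ such that $|\theta^\pm|+|v^\pm|\le C(\chi_t+|\xi|)$ and
\begin{align}
|(S,G)(t,\zeta^\pm,v^\pm)-\mathsf n_\pm(t,\xi)|&\le o(|\xi|),\label{abs1}\\
\ell(t,\zeta^\pm,v^\pm)+\N_t\big(0,0,\mathsf n_\pm(t,\xi)\big)&\le o(|\xi|^2).\label{abs2}
\end{align}
If $E_0\ne\{0\}$, then moreover $\Gamma=0$ and $\lambda<1$.
\end{itemize}
This places no restriction on $b$ and $f$. It restricts the other coefficients only at infinity, along two finite-dimensional families.

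\begin{example}\label{classes}
Here are three classes satisfying (A3). We evaluate the coefficients at $x=0$ and write $\approx$ for equality up to $o(|\theta|+|v|)$. In Classes I and II we fix one value $v=v^\circ\in U$, and a number $\mu\ge0$ with $\ell\le\frac\mu2|\theta|^2+o(|\theta|^2)$. Such a $\mu$ exists by (A1), and we may take $\mu=0$ if $\ell$ is subquadratic in $\theta$.

\emph{Class I.} Let $(\sigma,\varphi)\approx F_1(t,z)$ and $g\approx F_2(t,Z,k)$, where $F_1,F_2$ are nonrandom, $\alpha$-Lipschitz with $\alpha<1$, and vanish at $0$. Take
\[
E_+=\R^n\times\{0\},\qquad E_-=\{0\}\times\R^m,\qquad \Gamma=\frac{\mu}{1-\alpha^2}\operatorname{diag}(I_n,-I_m).
\]
For $\xi=(y,0)$ use $z=[y]_B$ and $(Z,k)=0$. For $\xi=(0,Y)$ use $z=0$ and $(Z,k)=[Y]_M$.

\emph{Class II.} Let $\mathfrak m\le0$, $(\sigma,\varphi)\approx-R^*(Z,k)$ and $g\approx Rz$. Take $E_+=\{(y,Ry)\}$ and $E_-=\{(-R^*Y,Y)\}=E_+^\perp$. Let $F_\pm=0$, let $\Gamma$ act as $\pm\mu$ on $E_\pm$, and choose $\theta^\pm$ as in Class I. This class contains strongly monotone systems.

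\emph{Class III.} Let $U=U'\times\R^n\times\R^m$, write $v=(v',v_\sigma,v_g)$, and let $\lambda<1$. For one value of $v'$ and some matrix $R$, possibly zero, suppose that
\[
(\sigma,\varphi)\approx[v_\sigma]_M-R^*(Z,k),\qquad g\approx[v_g]_B+Rz,\qquad \ell(t,0,v)\le o(|v|^2).
\]
Take $E_\pm=\R^{n+m}$, $F_\pm=0$ and $\Gamma=0$. For $\xi=(y,Y)$, use $z=[y]_B$, $v_g=Y-Ry$ for the sign $+$, and $(Z,k)=[Y]_M$, $v_\sigma=y+R^*Y$ for the sign $-$. The remaining components of $(\theta,v_\sigma,v_g)$ are zero.
\end{example}

\section{Adjoint equations and the maximum principle}\label{sec3}

We keep the Hamiltonian of \cite{AG},
\[
H=\ip pf-\ip Pb+\ip qg-\ip{(Q,V)}{(\sigma,\varphi)}-\ell .
\]
Fix $u\in\Uad$ and write $\zeta=(x,\theta)$ for its state. The adjoint equations are
\begin{equation}\label{adj}
\left\{
\begin{aligned}
dp_t&=H_Y\,dt+H_{(Z,k)}\,dM_t-q_t\,\dB_t, & p_0&=-\gamma_Y(Y_0),\\
dP_t&=H_y\,dt+(Q_t,V_t)\,dM_t+H_z\,\dB_t, & P_T&=\beta_y(y_T)-h_y(y_T)^*p_T,
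\end{aligned}\right.
\end{equation}
with the derivatives of $H$ taken at $(t,\zeta_t,u_t,p_t,P_t,q_t,Q_t,V_t)$.

\begin{theorem}\label{exist}
Under (A1) and (A2), the system (\ref{adj}) has a solution in $\M$.
\end{theorem}

\begin{proof}
Let $\zeta'\in\M$, and let $X$ be an It\^o process with $X^y_0=0$ and $X^Y_T=h_y(y_T)X^y_T$. The process $x+\varepsilon X$ misses the terminal condition by $o(\varepsilon)$ in $L^2$, which we correct using (F3). Applying (A2) with $\tilde\zeta=\zeta+\varepsilon\zeta'$ and letting $\varepsilon\to0$ gives
\[
\|\zeta'\|+\|X_0\|+\|X_T\|\le C\|DX-\Psi_\zeta\zeta'\| .
\]
By the Hahn--Banach and Riesz theorems, there is $\Lambda=(\Lambda^0,\dots,\Lambda^3)\in\M$ such that
\begin{equation}\label{riesz}
\E\int_0^T\ip{\ell_\zeta}{\zeta'}dt+\E\ip{\beta_y}{X^y_T}+\E\ip{\gamma_Y}{X^Y_0}
=\E\int_0^T\ip{\Lambda}{DX-\Psi_\zeta\zeta'}dt
\end{equation}
for all these pairs. In particular, $\E\int\ip{\Lambda}{DX}dt$ vanishes when $X_0=X_T=0$. By (F3), it equals $\E\ip{\eta_T}{X_T}-\E\ip{\eta_0}{X_0}$ for all It\^o processes, with fixed $\eta_0\in L^2(\F_0)$ and $\eta_T\in L^2(\F_T)$.

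Use (F2) to solve $d\Pi=\Lambda^0dt+S'dM+\Lambda^3\dB$ with $\Pi_T=\eta_T$. If $X_0=0$, then (F1) gives
\[
\E\int_0^T\big(\ip{\Lambda^1-\Pi}{A}+\ip{\Lambda^2-S'}{S}\big)dt=0 .
\]
Here $A$ and $S$ are arbitrary by (F2). Hence $\Lambda^1=\Pi$ and $\Lambda^2=S'$, and then $\eta_0=\Pi_0$.

Write $\Pi=(P,p)$. Let $(Q,V)$ be the first block of $\Lambda^2$ and $-q$ the second block of $\Lambda^3$. Taking $X=0$ in (\ref{riesz}) gives $\ell_\zeta+\Psi_\zeta^*\Lambda=0$, which means that
\begin{equation}\label{Lambda}
\Lambda=\Big(H_x,\ (P,p),\ \big((Q,V),H_{(Z,k)}\big),\ (H_z,-q)\Big).
\end{equation}
Taking $\zeta'=0$ gives the boundary conditions in (\ref{adj}).
\end{proof}

Fix any solution of (\ref{adj}), and let $H_t(\zeta',v)$ be the Hamiltonian along it. Define
\begin{align*}
\Ex_t(\zeta',v)&=H_t(\zeta',v)-H_t(\zeta_t,u_t)-\ip{\nabla_\zeta H_t(\zeta_t,u_t)}{\zeta'-\zeta_t},\\
\Rm_T(y')&=\beta(y')-\beta(y_T)-\ip{p_T}{h(y')-Y_T}-\ip{P_T}{y'-y_T},\\
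\Rm_0(Y')&=\gamma(Y')-\gamma(Y_0)+\ip{p_0}{Y'-Y_0}.
\end{align*}
With $\Delta\Psi_t(\zeta',v)=\Psi(t,\zeta',v)-\Psi(t,\zeta_t,u_t)$, the corrected and the reduced Hamiltonians of a triple are
\[
\mathcal H_t=\Ex_t-\N_t(\Delta\Psi_t),\qquad
\widehat{\mathcal H}_t(\vartheta)=\sup\big\{\mathcal H_t(\zeta',v):\ v\in U,\ \varpi\Delta\Psi_t(\zeta',v)=\vartheta\big\},
\]
where $\vartheta\in\mathbb K^\perp$. A function with values in $[-\infty,\infty]$ is called concave if its hypograph is convex. Consider the following conditions.
\begin{itemize}
\item[(i)] Almost surely, for all $y'$ and $Y'$,
\[
\Rm_T(y')\ge\tfrac12\ip{\Gamma_T\Delta_T}{\Delta_T},\qquad \Rm_0(Y')\ge-\tfrac12\ip{\Gamma_0\Delta_0}{\Delta_0},
\]
where $\Delta_T=(y'-y_T,h(y')-Y_T)$ and $\Delta_0=(0,Y'-Y_0)$.
\item[(ii)] A.e., $\widehat{\mathcal H}_t$ is concave and $\varpi\Psi_\zeta(t,\zeta_t,u_t)$ maps onto $\mathbb K^\perp$.
\item[(iii)] A.e., $\widehat{\mathcal H}_t(0)=0$. That is, $(\zeta_t,u_t)$ maximizes $\mathcal H_t$ among the pairs with $\Delta\Psi_t\in\mathbb K$.
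\end{itemize}

\begin{theorem}\label{main}
Assume (A1). Let $u\in\Uad$, and fix a solution of (\ref{adj}) and a triple $(E_+,E_-,\Gamma)$.
\begin{itemize}
\item[(a)] If (i), (ii) and (iii) hold, then $u$ is optimal.
\item[(b)] If (A2) and (A3) hold and $u$ is optimal, then (iii) holds. Thus, under (A2), (A3), (i) and (ii), condition (iii) is equivalent to optimality.
\item[(c)] Suppose that (A2) holds and that (A3) holds with $E_+=E_-=\R^{n+m}$, as in Class III. Then $u$ is optimal if and only if, a.e.\ and almost surely respectively,
\[
\Ex_t(\zeta',v)\le0\ \text{ for all }\zeta'\text{ and }v\in U,\qquad
\Rm_T(y')\ge0,\ \ \Rm_0(Y')\ge0\ \text{ for all }y',Y' .
\]
\end{itemize}
\end{theorem}

\begin{remark}
For the subspaces of Class I, $\varpi\Delta\Psi_t$ is just $\zeta'-\zeta_t$, so the surjectivity in (ii) is automatic. Take also $\Gamma=0$. Then (ii) says that $\sup_{v\in U}H_t(\cdot,v)$ is concave, and (iii) becomes
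\begin{equation}\label{pmp}
H_t(\zeta_t,u_t)=\max_{v\in U}H_t(\zeta_t,v).
\end{equation}
Condition (i) holds if $h$ is affine and $\beta,\gamma$ are convex. Condition (ii) holds if $U$ is convex and $H_t$ is jointly concave. So part (a), which does not use (A3), contains \cite[Theorem 3.2]{AG} for convex $U$. Condition (ii) also holds for every $U$ if $H_t$ is a concave function of $\zeta'$ plus an arbitrary function of $v$.

For a general cost in Class I, condition (iii) reads
\[
H_t(\zeta_t,v)-H_t(\zeta_t,u_t)\le\frac{\mu}{2(1-\alpha^2)}\big(|\Delta(\sigma,\varphi)|^2+|\Delta g|^2\big),\qquad v\in U,
\]
where only the control is changed in the differences. A constant read from the data replaces the second-order adjoint process. In Class II, (iii) compares $(\zeta_t,u_t)$ with the points $(x_t,\theta',v)$ for which
\[
\Delta(Z,k)=R\Delta(\sigma,\varphi),\qquad \Delta z=-R^*\Delta g .
\]
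An algebraic shift of this kind appears for FBSDEs in \cite{HJX}.
\end{remark}

An optimal control need not exist, so we also describe the value. A \emph{relaxed trajectory} consists of $X\in\mathcal X$ and a jointly measurable family $(\zeta^j,v^j)\in\M\times\Uad$, $j\in[0,1]$, such that $\int_0^1(\|\zeta^j\|^2+\|v^j\|^2)\,dj<\infty$ and
\[
DX=\int_0^1\Psi(\zeta^j,v^j)\,dj,\qquad \Psi(\zeta^j,v^j)-DX\in\mathbb K\quad\text{a.e.}
\]
Its cost is
\[
J_{rel}=\E\Big[\int_0^1\!\!\int_0^T\Big(\ell(\zeta^j,v^j)+\N\big(\Psi(\zeta^j,v^j)-DX\big)\Big)dt\,dj+\beta(X^y_T)+\gamma(X^Y_0)\Big].
\]

\begin{theorem}\label{relax}
Under (A1)--(A3), $\inf_{\Uad}J=\inf J_{rel}$.
\end{theorem}

In Class I with $\mu=0$, this says that averaging all coefficients linearly over the control, including $\sigma,\varphi$ and $g$, does not lower the value. In Class III the state may be averaged as well.

In the following examples $n=m=l=T=1$, $y^\circ=0$ and $\gamma=0$. Except in Example~\ref{exB}, $d=1$.

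\begin{example}[Joint concavity is not enough]\label{exA}
Let $U=\{0,1\}$, $h(y)=y$, $\beta=0$ and
\[
b=2v-Y,\quad f=y-tv,\quad (\sigma,\varphi)=-(Z,k),\quad g=z,\quad \ell=(v-Y)^2-v/2 .
\]
This system is strongly monotone. For $u=0$ the state and the adjoint processes vanish. Hence $H_t=-\ell$ is jointly concave, (\ref{pmp}) holds, and $J(0)=0$. But $v=1$ gives $y_t=t$, $Y_t=1$ and $J(1)=-1/2$.
\end{example}

\begin{example}[The correction is exact]\label{exB}
Let $\psi,\psi'$ be orthonormal in $\R^d\times L^2(\nu)$; either may be a pure jump direction. For $0\le\alpha<1$ and $\mu\in\R$, take
\[
b=f=g=h=0,\qquad (\sigma,\varphi)=v\psi+\alpha z\psi',\qquad \ell=\tfrac\mu2z^2+\ell_1(t,v),
\]
with $U\subset\R$, $\ell_1$ and $\beta$ as in (A1). Put $\mu_*=\mu/(1-\alpha^2)$, and suppose that $\beta(y)-\mu_*y^2/2$ is convex. Use the subspaces of Class I and $\Gamma=\operatorname{diag}(\mu_*,0)$. Then (A2), (A3) and (i) hold, and
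\[
\mathcal H_t(\zeta',v)=-\ip{(Q_t,V_t)}{\psi}(v-u_t)-\ell_1(t,v)+\ell_1(t,u_t)-\tfrac{\mu_*}2(v-u_t)^2 .
\]
This does not depend on $\zeta'$, so (ii) holds. Thus $u$ is optimal exactly when this expression is a.e.\ nonpositive on $U$. For $\mu<0$, the Hamiltonian is strictly convex in $z$ and $\beta$ may be strictly concave.

Now let $U=\{0,1\}$, $\ell_1=-c_1v$ and $\beta=c_2y^2/2$ with $c_2\ge\mu_*$. Then $u=0$ is optimal if and only if $c_1\le\mu_*/2$, while (\ref{pmp}) holds if and only if $c_1\le0$. So the constant $\mu/(1-\alpha^2)$ in Class I cannot be lowered. If only $(\F^M_t)$-adapted controls were allowed, we would have $z=0$ and the threshold would be $c_2/2$. Dependence of the controls on $B$ is therefore essential for part (b).
\end{example}

\begin{example}[The subspaces matter]\label{exC}
Let $U=\{0,1\}$, $h(y)=y$, $\beta=0$ and
\[
b=-Y,\quad f=y,\quad \sigma=v-Z,\quad \varphi=-k,\quad g=z,\quad \ell=10\big(\sqrt{1+Z^2}-1\big)-v .
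\]
The equation for $y-Y$ shows that $Y=y$, $k=0$ and $Z=v/2$ for every control. Since $10(\sqrt5/2-1)>1$, the control $u=0$ is optimal. Its adjoint processes vanish, and (\ref{pmp}) fails. The system belongs to Class II with $R=1$ and $\mu=0$. There (iii) compares $(Z,v)=(0,0)$ with $(1/2,1)$, and it holds.
\end{example}

\section{Proofs}\label{sec4}

We prove four lemmas first. Let $\Lambda$ be given by (\ref{Lambda}), let $\Pi=(P,p)$, and put
\[
\Phi(X,\zeta',v)=-\E\int_0^T\Ex_t(\zeta'_t,v_t)\,dt+\E\Rm_T(X^y_T)+\E\Rm_0(X^Y_0).
\]
The first lemma is the duality computation of \cite{AG}, kept as an identity.

\begin{lemma}\label{dual}
Under (A1), for every It\^o process $X$ and every $v\in\Uad$,
\begin{gather}
\E\int_0^T\ip{\Lambda}{DX}dt=\E\ip{\Pi_T}{X_T}-\E\ip{\Pi_0}{X_0},\label{d1}\\
-\Ex(\zeta',v)=\ell(\zeta',v)-\ell(\zeta,u)+\ip{\Lambda}{\Delta\Psi(\zeta',v)},\label{d2}\\
J(v)-J(u)=\Phi(x^v,\zeta^v,v).\label{d3}
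\end{gather}
\end{lemma}

\begin{proof}
Formula (\ref{d1}) is (F1) for $\Pi$ and $X$, and (\ref{d2}) follows from the definition of $H$. Integrate (\ref{d2}) with $\zeta'=\zeta^v$, and apply (\ref{d1}) to $X=x^v-x$. The resulting boundary terms cancel the terms containing $p$ and $P$ in $\Rm_T$ and $\Rm_0$. This gives (\ref{d3}).
\end{proof}

We next construct the keys. Let $I=[s,s']$, and let $\mathcal A\subset\F^M_s\vee\F^B_{s',T}$ be a $\sigma$-field. Put $\mathcal A_t=\mathcal A\vee\F^M_{s,t}\vee\F^{B^1}_{t,s'}$, where $B^1$ is the first component of $B$. For $\eta\in L^2(\mathcal A_s;E_+)$ consider
\begin{equation}\label{wave+}
dw_t=F_+(t,\xi_t)\,dM_t-[\xi_t]_B\,\dB_t,\qquad w_s=\eta,
\end{equation}
with $w_t,\xi_t$ measurable for $\mathcal A_t$. For a given $dM$-integrand, $w$ and $\xi$ are provided by (F2) with $B^1$ in place of $B$. By (F1), the resulting map on $\xi$ is an $\alpha$-contraction. So (\ref{wave+}) has a unique solution, and
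\begin{equation}\label{energy}
\|w_t\|^2+(1-\alpha^2)\,\E\int_s^t|\xi|^2\le\|\eta\|^2 .
\end{equation}
The same holds, with time reversed, for the $E_-$-valued equation
\begin{equation}\label{wave-}
dw_t=[\xi_t]_M\,dM_t-F_-(t,\xi_t)\,\dB_t,\qquad w_{s'}=\eta,
\end{equation}
and the $\sigma$-fields $\mathcal A\vee\F^{W^1}_{s,t}\vee\F^B_{t,s'}$. Fix an integer $n_0$ with $\bar\alpha:=\alpha+n_0^{-1/2}<1$, and write $\mathbb Z_r=\mathbb Z/r\mathbb Z$.

\begin{lemma}[Keys]\label{keys}
For every interval $I$ and all integers $r\ge2$ and $L\ge0$, there is an $\F^{B^1}_{s,s'}$-measurable variable $\kappa$, uniform on $\mathbb Z_r$, with the following property. For every $\mathcal A$ as above and all $\eta^j\in L^2(\mathcal A;E_+)$ with $\sum_{j\in\mathbb Z_r}\eta^j=0$, the solution of (\ref{wave+}) with $\eta=\eta^\kappa$ satisfies
\[
\|w_{s'}\|\le\bar\alpha^L\|\eta^\kappa\| .
\]
Likewise there is an $\F^{W^1}_{s,s'}$-measurable key for (\ref{wave-}), with $\|w_s\|\le\bar\alpha^L\|\eta^\kappa\|$.
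\end{lemma}

\begin{proof}
We argue by induction on the depth $L$. The number $\|\eta^\kappa\|^2=r^{-1}\sum_j\|\eta^j\|^2$ does not depend on the key. For $L=0$ any uniform key works, by (\ref{energy}).

Assume the claim for $L$, and put $c=\bar\alpha^L\|\eta^\kappa\|$. Divide $I$ into consecutive intervals $I_1,\dots,I_{n_0+1}$. For $i\le n_0$, let $\kappa_i$ be a key of depth $L$ on $I_i$. Solve (\ref{wave+}) on $I_i$ from $\eta^{\kappa_i}$, with the same $\mathcal A$, and denote the solution by $w^i$ and its final value by $\bar w_i$. Then $\|\bar w_i\|\le c$, and $\E[\bar w_i|\mathcal A]=\E[\eta^{\kappa_i}|\mathcal A]=0$. Moreover, $\bar w_i$ depends only on $\mathcal A$ and the increments of $M$ on $I_i$. Hence the $\bar w_i$ are orthogonal.

Extend $w^i$ as a constant on each side of $I_i$, with $\xi=0$ there. The extension is $\mathcal A_t$-measurable, and it solves the equation because $F_+(t,0)=0$.

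Let $\iota$ be uniform on $\{1,\dots,n_0\}$ and determined by the increments of $B^1$ on $I_{n_0+1}$. Put $\kappa=\kappa_\iota$, which is uniform on $\mathbb Z_r$. Before $I_{n_0+1}$, indicators of the events $\{\iota=i\}$ can be taken inside both stochastic integrals. The solution starting from $\eta^\kappa$ is therefore $w^\iota$ there, and it enters $I_{n_0+1}$ with the value $\bar w_\iota$. Since $\iota$ is independent of $\mathcal A_{s'}$,
\[
\|\bar w_\iota\|\le c,\qquad \big\|\E[\bar w_\iota|\mathcal A_{s'}]\big\|=\Big\|\frac1{n_0}\sum_i\bar w_i\Big\|\le c\,n_0^{-1/2}.
\]

Let $K$ be the norm of $\xi$ on $I_{n_0+1}$. Condition the equation on this interval on $\mathcal A_{s'}$, which removes the backward integral. Together with (\ref{energy}), this gives
\[
\|w_{s'}\|\le c\,n_0^{-1/2}+\alpha K,\qquad \|w_{s'}\|^2+(1-\alpha^2)K^2\le c^2 .
\]
If $K\le c$, the first inequality gives $\|w_{s'}\|\le\bar\alpha c$. If $K>c$, the second gives $\|w_{s'}\|\le\alpha c$.

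For (\ref{wave-}), reverse the order of the intervals and replace $(M,B^1)$ by $(B,W^1)$.
\end{proof}

\begin{lemma}[Mixing]\label{mix}
Assume (A1) and (A3). Let $(\zeta^j,v^j)\in\M\times\Uad$ for $j\in\mathbb Z_r$, and put
\[
\Psi^j=\Psi(\zeta^j,v^j),\qquad \bar\Psi=\frac1r\sum_j\Psi^j,\qquad \mathfrak s^2=\frac1r\sum_j\|\Psi^j-\bar\Psi\|^2 .
\]
Suppose that $\Psi^j-\bar\Psi\in\mathbb K$ a.e.\ for all $j$. Let $\Upsilon^0(\zeta',v)$ equal $\Upsilon(\zeta',v)$ where $(\zeta',v)\neq(\zeta^0,v^0)$, and $0$ elsewhere. Then for each $\varepsilon>0$ there are $(\tilde\zeta,\tilde v)\in\M\times\Uad$ and an It\^o process $e$ with $e_0=e_T=0$ such that
\begin{gather}
\|De+\bar\Psi-\Psi(\tilde\zeta,\tilde v)\|_*\le\varepsilon,\label{m1}\\
\E\int_0^T\ell(\tilde\zeta,\tilde v)\,dt\le\frac1r\sum_j\E\int_0^T\big(\ell(\zeta^j,v^j)+\N(\Psi^j-\bar\Psi)\big)dt+\varepsilon,\label{m2}\\
\|\Upsilon^0(\tilde\zeta,\tilde v)\|^2\le\frac1r\sum_j\|\Upsilon^0(\zeta^j,v^j)\|^2+C\mathfrak s^2+\varepsilon.\label{m3}
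\end{gather}
The constant $C$ depends only on the constants in (A3).
\end{lemma}

\begin{proof}
The construction uses a dyadic mesh $\tau$, a width $\delta<\tau/4$ and a depth $L$. In this proof, $o(1)$ refers to letting first $L\to\infty$, then $\delta\to0$, and then $\tau\to0$.

\emph{Step 1: freezing and labels.} In each cell $[t_0,t_5]$ of the grid put
\[
t_1=t_0+\delta,\quad t_2=t_0+2\delta,\quad t_3=t_5-2\delta,\quad t_4=t_5-\delta,\qquad \mathcal G=\F^M_{t_0}\vee\F^B_{t_5,T}.
\]
Let $\mathcal C$ be the union of the cores $[t_2,t_3]$ and $\mathcal O$ its complement, so that $|\mathcal O|=4\delta T/\tau$.

For $\psi\in L^i(\mathcal P)$ with $i=1,2$, define $\psi^\tau=\tau^{-1}\int_{t_0}^{t_5}\E[\psi_t|\mathcal G]\,dt$ on each cell. This map is a contraction, and $\psi^\tau\to\psi$ in $L^i$. Indeed, the time averages of $\psi$ converge to $\psi$, and for almost every $t$ the field $\mathcal G$ of the cell containing $t$ increases to $\F_t$. Write
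\[
(\Psi^j-\bar\Psi)^\tau=(x_*^j,a_*^j,S_*^j,G_*^j).
\]
These variables take values in $\mathbb K$ and sum to zero over $j$.

Take keys of depth $L$: a key $\kappa_+$ for (\ref{wave+}) on $[t_3,t_4]$, and a key $\kappa_-$ for (\ref{wave-}) on $[t_1,t_2]$. The label $\lab=\kappa_++\kappa_-\in\mathbb Z_r$ is uniform and independent of $\mathcal G$. It is $\F_t$-measurable for every $t$ in the core. Approximating $\psi^j$ by $(\psi^j)^\tau$, we obtain
\begin{equation}\label{equi}
\E\int_{\mathcal C}\psi^{\lab}\,dt=\frac1r\sum_j\E\int_0^T\psi^j\,dt+o(1)\qquad\text{for fixed }\psi^j\in L^1(\mathcal P).
\end{equation}

\emph{Step 2: the corrector.} On the core put
\[
w_t=x_*^{\lab}+\int_{t_2}^tS_*^{\lab}\,dM+\int_t^{t_3}G_*^{\lab}\,\dB .
\]
Then $w_{t_3}=\eta^{\kappa_+}$, where
\[
\eta^j=x_*^{j+\kappa_-}+\int_{t_2}^{t_3}S_*^{j+\kappa_-}\,dM .
\]
These variables lie in $E_+$, sum to zero, and are measurable for $\mathcal A=\F^M_{t_3}\vee\F^B_{t_5,T}$. Continue $w$ on $[t_3,t_4]$ by (\ref{wave+}). The value $w_{t_4}$ is $\F^M_{t_4}\vee\F^B_{t_5,T}$-measurable, so we may interpolate linearly from it to $w_{t_5}=0$.

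Symmetrically, $w_{t_2}$ lies in $E_-$ and is selected by $\kappa_-$ from a family with sum zero that is measurable for $\F^M_{t_0}\vee\F^B_{t_2,T}$. Continue $w$ on $[t_1,t_2]$ by (\ref{wave-}), and then linearly to $w_{t_0}=0$. Put $\xi=0$ outside the key intervals.

This defines an It\^o process $w$ on $[0,T]$. Its noise integrands on $\mathcal O$ are $\mathsf n_\pm(t,\xi_t)$, with the sign $+$ on $[t_3,t_5]$ and $-$ on $[t_0,t_2]$. By Lemma~\ref{keys}, its drift $A^w$ satisfies
\begin{equation}\label{drift}
\int_0^T\|A^w_t\|\,dt=\sum_{\text{cells}}\big(\|w_{t_1}\|+\|w_{t_4}\|\big)\longrightarrow0\qquad(L\to\infty).
\end{equation}
By (\ref{energy}), there is $C_\tau$ independent of $\delta$ and $L$ with
\begin{equation}\label{bd1}
\|\xi\|+\sup_t\|w_t\|\le C_\tau .
\end{equation}
If $E_0=\{0\}$, then $x_*^j=0$. Summing (\ref{energy}) over the cells then gives the better bounds
\begin{equation}\label{bd2}
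(1-\alpha^2)\|\xi\|^2\le\mathfrak s^2,\qquad \|w\|^2\le2\tau\mathfrak s^2 .
\end{equation}

To account for the drift $a_*^{\lab}$, put $w'_t=(t-t_2)a_*^{\lab}$ on the core, $w'_t=(t_3-t_2)\E[a_*^{\lab}|\F_t]$ on $[t_3,t_4]$, and $w'=0$ elsewhere. We have $w'_{t_4}=0$, because $\kappa_+$ is uniform and independent of $\F_{t_4}$. Thus $w'$ is an It\^o process, and
\[
Dw'=(w',1_{\mathcal C}\,a_*^{\lab},0,G'),\qquad \|w'\|\le\tau\mathfrak s,\qquad \|G'\|^2\le\tau\mathfrak s^2 .
\]

Set $e=w+w'$. Let $(\tilde\zeta,\tilde v)=(\zeta^{\lab},v^{\lab})$ on $\mathcal C$, and $(\tilde\zeta,\tilde v)=(\zeta^\pm,v^\pm)(t,\xi_t)$ on $\mathcal O$.

\emph{Step 3: proof of (\ref{m1}).} On $\mathcal C$, the process $De$ differs from $(x_*^{\lab},a_*^{\lab},S_*^{\lab},G_*^{\lab})$ by $O(\sqrt\tau)$ in $\M$. The latter differs from $\Psi^{\lab}-\bar\Psi$ by at most the sum of the $r$ freezing errors, which is $o(1)$.

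On $\mathcal O$, the contributions of $\bar\Psi$, $Dw'$, $w$ and $A^w$ are $o(1)$, by the bounds of Step 2. The first component of $\Psi(\tilde\zeta,\tilde v)$ vanishes there. For its other components, (A1) and (\ref{abs1}) give, for every $\varepsilon'>0$,
\begin{gather*}
\int_{\mathcal O}\|a(t,\tilde\zeta_t,\tilde v_t)\|\,dt\le C|\mathcal O|^{1/2}\big(\|\chi\|+\|\xi\|\big),\\
\big\|1_{\mathcal O}\big((S,G)(\tilde\zeta,\tilde v)-\mathsf n_\pm(\xi)\big)\big\|\le\varepsilon'\|\xi\|+C_{\varepsilon'}\|1_{\mathcal O}\chi\| .
\end{gather*}
By (\ref{bd1}), both left-hand sides tend to $0$ as $\delta\to0$ with $\tau$ fixed.

\emph{Step 4: proof of (\ref{m2}).} The cost on $\mathcal C$ is given by (\ref{equi}). By (\ref{abs2}) and (\ref{bd1}),
\[
\E\int_{\mathcal O}\ell(\tilde\zeta,\tilde v)\,dt\le-\E\int_{\mathcal O}\N\big(0,0,\mathsf n_\pm(\xi)\big)dt+o(1).
\]
This proves (\ref{m2}) if $\Gamma=0$. Otherwise $E_0=\{0\}$, and we use $\E\int_0^T\N(Dw)\,dt=0$, which follows from (\ref{null}). The terms $\ip{\dot\Gamma w}{w}$ and $\ip{\Gamma w}{A^w}$ contribute $o(1)$, by (\ref{drift})--(\ref{bd2}). Hence
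\begin{align*}
-\E\int_{\mathcal O}\N\big(0,0,\mathsf n_\pm(\xi)\big)dt
&=\E\int_{\mathcal C}\N(0,0,S_*^{\lab},G_*^{\lab})\,dt+o(1)\\
&=\frac1r\sum_j\E\int_0^T\N(\Psi^j-\bar\Psi)\,dt+o(1).
\end{align*}
The last equality uses Step 1 and the fact that the first component of $\Psi^j-\bar\Psi$ is zero.

\emph{Step 5: proof of (\ref{m3}).} On $\mathcal C$ use (\ref{equi}). On $\mathcal O$ we have $\Upsilon(\tilde\zeta,\tilde v)\le C(\chi+|\xi|^\lambda)$. If $E_0=\{0\}$, this contributes at most $C\mathfrak s^2+o(1)$, by (\ref{bd2}). Otherwise $\lambda<1$, and H\"older's inequality gives
\[
\E\int_{\mathcal O}|\xi|^{2\lambda}dt\le|\mathcal O|^{1-\lambda}\|\xi\|^{2\lambda}=o(1).
\]
It remains to choose $\tau$, then $\delta$, and then $L$.
\end{proof}

\begin{lemma}\label{compare}
Assume (A1) and (A2), and let $u$ be optimal. For $r\ge2$, let $X^r\in\mathcal X$ and $(\tilde\zeta^r,\tilde v^r)\in\M\times\Uad$. Put $\mathcal D_r=\{(\tilde\zeta^r,\tilde v^r)\ne(\zeta,u)\}$, and suppose that
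\begin{gather*}
\|DX^r-\Psi(\tilde\zeta^r,\tilde v^r)\|_*=O(1/r),\\
\|X^r_0-x_0\|+\|X^r_T-x_T\|+\|1_{\mathcal D_r}\Upsilon(\tilde\zeta^r,\tilde v^r)\|\to0 .
\end{gather*}
Then $\liminf_{r\to\infty}r\,\Phi(X^r,\tilde\zeta^r,\tilde v^r)\ge0$.
\end{lemma}

\begin{proof}
Let $\hat\zeta=(\hat x,\hat\theta)$ be the state of $\tilde v^r$. By (\ref{d3}), $\Phi(\hat x,\hat\zeta,\tilde v^r)\ge0$. By (A2), the differences $\hat\zeta-\tilde\zeta^r$, $\hat x_0-X^r_0$ and $\hat x_T-X^r_T$ are $O(1/r)$ in $L^2$. It therefore suffices to show that the gradients of $\Ex$, $\Rm_0$ and $\Rm_T$ tend to $0$ in $L^2$, uniformly on the corresponding segments.

For $s\in[0,1]$, the first gradient is
\[
\nabla_\zeta H_t\big(\tilde\zeta^r+s(\hat\zeta-\tilde\zeta^r),\tilde v^r\big)-\nabla_\zeta H_t(\zeta,u).
\]
Off $\mathcal D_r$ it tends to $0$, because $\zeta'\mapsto\nabla_\zeta H(\zeta',u)$ is continuous on $\M$ by (A1) and dominated convergence. On $\mathcal D_r$ it is bounded by
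\[
C\big(|(p,P,q,Q,V)|+\chi+\Upsilon(\zeta,u)+\Upsilon(\tilde\zeta^r,\tilde v^r)+|\hat\zeta-\tilde\zeta^r|\big).
\]
Since $\Upsilon\ge1$, the measure of $\mathcal D_r$ tends to $0$, and so does the norm of this bound on $\mathcal D_r$. Finally, $\nabla\Rm_T$ and $\nabla\Rm_0$ define continuous maps on $L^2$, and they vanish at $y_T$ and $Y_0$ by (\ref{adj}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) Fix $(t,\omega)$ at which (ii) and (iii) hold. We claim that $\mathcal H_t\le0$ everywhere. We use Graves' theorem \cite{Gra}: if a $C^1$ map between Banach spaces vanishes at a point and has a surjective derivative there, then every small $\vartheta$ has a preimage within distance $C|\vartheta|$ of that point. Apply it to $\zeta'\mapsto\varpi\Delta\Psi_t(\zeta',u_t)$. The function $\mathcal H_t(\cdot,u_t)$ and its gradient vanish at $\zeta_t$. Hence, for each $\vartheta$,
\[
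\widehat{\mathcal H}_t(-\varepsilon\vartheta)\ge-o(\varepsilon)\qquad(\varepsilon\downarrow0).
\]
If $\widehat{\mathcal H}_t(\vartheta)\ge c>0$, concavity gives $(1+\varepsilon)\widehat{\mathcal H}_t(0)\ge\varepsilon c-o(\varepsilon)$. This contradicts (iii), and the claim follows.

Let $v\in\Uad$ and $X=x^v-x$. By (\ref{d3}) and (\ref{null}),
\begin{align*}
J(v)-J(u)=-\E\int_0^T\mathcal H_t(\zeta^v_t,v_t)\,dt
&+\E\big[\Rm_T(y^v_T)-\tfrac12\ip{\Gamma_TX_T}{X_T}\big]\\
&+\E\big[\Rm_0(Y^v_0)+\tfrac12\ip{\Gamma_0X_0}{X_0}\big].
\end{align*}
All three terms are nonnegative, by the claim and (i).

\medskip
(b) Suppose that (iii) fails. The set of $(t,\omega,\zeta',v)$ with $\varpi\Delta\Psi_t(\zeta',v)=0$ and $\mathcal H_t(\zeta',v)>0$ is product measurable. Since $\mathcal P$ is complete, its projection on $[0,T]\times\Omega$ is measurable and it has a measurable selection \cite[Theorems III.22 and III.23]{CV}. The projection has positive measure. Keep the selection on a set of positive measure where it is bounded, and use $(\zeta,u)$ elsewhere. We obtain $(\zeta',v)\in\M\times\Uad$ with
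\[
\Delta\Psi:=\Delta\Psi(\zeta',v)\in\mathbb K\quad\text{a.e.},\qquad \E\int_0^T\mathcal H(\zeta',v)\,dt>0 .
\]

Apply Lemma~\ref{mix} with $\varepsilon=r^{-2}$, taking $(\zeta^1,v^1)=(\zeta',v)$ and $(\zeta^j,v^j)=(\zeta,u)$ for $j\neq1$. Then
\[
\bar\Psi=Dx+\frac{\Delta\Psi}r,\qquad \mathfrak s^2\le\frac{\|\Delta\Psi\|^2}r,\qquad
\frac1r\sum_j\N(\Psi^j-\bar\Psi)=\frac{r-1}{r^2}\,\N(\Delta\Psi).
\]
By (\ref{m1}) and (\ref{m3}), Lemma~\ref{compare} applies to $X^r=x+e$ and $(\tilde\zeta,\tilde v)$.

The boundary terms of $\Phi(X^r,\tilde\zeta,\tilde v)$ vanish. By (\ref{d1}), $\E\int\ip{\Lambda}{De}dt=0$. Pairing with $\Lambda$ is continuous for $\|\cdot\|_*$, because $\sup_t\|\Pi_t\|<\infty$. Therefore (\ref{d2}), (\ref{m1}) and (\ref{m2}) give
\[
r\,\Phi(X^r,\tilde\zeta,\tilde v)\le\E\int_0^T\Big(-\Ex(\zeta',v)+\frac{r-1}r\,\N(\Delta\Psi)\Big)dt+O(1/r).
\]
The right-hand side tends to $-\E\int\mathcal H(\zeta',v)\,dt<0$, which contradicts Lemma~\ref{compare}.

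\medskip
(c) Here $\mathbb K=\mathbb J$, $\Gamma=0$ and $\lambda<1$. So (ii) is void, and the stated inequalities are (iii) and (i). By (a) and (b), it remains to show that optimality implies (i).

Let $y'\in L^2(\F_T;\R^n)$, and put $\Delta=(y'-y_T,h(y')-Y_T)$ and $\Delta^\delta=\E[\Delta|\F^M_{T-2\delta}]$. Fix $r$, and take a key $\kappa$ of depth $L$ for (\ref{wave-}) on $[T-\delta,T]$. Solve (\ref{wave-}) there with
\[
\mathcal A=\F^M_{T-2\delta},\qquad w_T=(1_{\{\kappa=0\}}-1/r)\,\Delta^\delta .
\]
Interpolate linearly to $w_{T-2\delta}=0$, with $\xi=0$, and let $w=0$ before that time. Put
\[
\eta=1_{\{\kappa=0\}}\Delta-w_T=\Delta^\delta/r+1_{\{\kappa=0\}}(\Delta-\Delta^\delta),\qquad X=x+w+\mathcal I(0,\eta).
\]
Then $X_0=x_0$ and $X_T=x_T+1_{\{\kappa=0\}}\Delta$, so $X\in\mathcal X$. Let $(\tilde\zeta,\tilde v)$ equal $(\zeta^-,v^-)(t,\xi_t)$ on $\mathcal O=[T-2\delta,T]$ and $(\zeta,u)$ elsewhere.

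Let $L\to\infty$ and then $\delta\to0$. By (\ref{energy}), $\|\xi\|$ and $\sup_t\|w_t\|$ stay bounded. The estimates on $\mathcal O$ in Steps 3--5 of Lemma~\ref{mix}, together with (F3), give
\begin{gather*}
\|DX-\Psi(\tilde\zeta,\tilde v)\|_*\le C\|\Delta\|/r+o(1),\\
\E\int_{\mathcal O}\ell(\tilde\zeta,\tilde v)\,dt\le o(1),\qquad \|1_{\mathcal O}\Upsilon(\tilde\zeta,\tilde v)\|=o(1).
\end{gather*}
Since $\Delta\Psi(\tilde\zeta,\tilde v)$ is bounded in $\M$ and $\|1_{\mathcal O}\Lambda\|\to0$, formula (\ref{d2}) gives $-\E\int\Ex(\tilde\zeta,\tilde v)\,dt\le o(1)$. The key is independent of $\F^M_{T-\delta}$, and these $\sigma$-fields increase to $\F_T$. Hence
\[
\E\Rm_T(X^y_T)=\E\big[1_{\{\kappa=0\}}\Rm_T(y')\big]=r^{-1}\E\Rm_T(y')+o(1).
\]

For each $r$, choose $\delta$ and $L$ so that all these errors are at most $r^{-2}$. Lemma~\ref{compare} then yields $\E\Rm_T(y')\ge0$. Now take $y'$ equal to a rational vector on an arbitrary event of $\F_T$, and equal to $y_T$ off that event. By continuity, almost surely $\Rm_T\ge0$ on $\R^n$.

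The argument for $\Rm_0$ is the mirror image. It uses $\Delta=(0,Y'-Y_0)$, $\Delta^\delta=\E[\Delta|\F^B_{2\delta,T}]$, equation (\ref{wave+}) on $[0,\delta]$, and $\mathcal I(\eta,0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{relax}]
Every control gives a relaxed trajectory that is constant in $j$ and has the same cost. So $\inf J_{rel}\le\inf J$.

Conversely, fix a relaxed trajectory and sample $j$ independently and uniformly from $[0,1]$. By the strong law of large numbers in $\M$ and in $\R$, we can fix a sample sequence along which the empirical means of
\[
\Psi(\zeta^j,v^j),\qquad \|\zeta^j\|^2+\|v^j\|^2,\qquad
\E\int_0^T\Big(\ell(\zeta^j,v^j)+\N\big(\Psi(\zeta^j,v^j)-DX\big)\Big)dt
\]
converge to their integrals over $j$. Apply Lemma~\ref{mix} to the first $r$ samples, with $\varepsilon=1/r$. Then $X+e\in\mathcal X$ has the same end values as $X$. Since $\bar\Psi\to DX$, (\ref{m1}) gives $\|D(X+e)-\Psi(\tilde\zeta,\tilde v)\|_*\to0$.

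By (A2), $\|\zeta^{\tilde v}-\tilde\zeta\|\to0$, and the end values of $x^{\tilde v}$ converge in $L^2$ to those of $X$. By (\ref{m3}), $\|\Upsilon(\tilde\zeta,\tilde v)\|$ is bounded. The gradient bounds in (A1) now give
\[
J(\tilde v)=\E\Big[\int_0^T\ell(\tilde\zeta,\tilde v)\,dt+\beta(X^y_T)+\gamma(X^Y_0)\Big]+o(1)\qquad(r\to\infty).
\]
By (\ref{m2}), the upper limit of the right-hand side is at most $J_{rel}$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AG} A. Al-Hussein and B. Gherbal, Maximum principle for optimal control of forward-backward doubly stochastic differential equations with jumps, arXiv:1301.1948, 2013.
\bibitem{AG14} A. Al-Hussein and B. Gherbal, Stochastic maximum principle for Hilbert space valued forward-backward doubly SDEs with Poisson jumps, in System Modeling and Optimization, IFIP AICT 443, Springer, 2014, 1--10.
\bibitem{AG20} A. Al-Hussein and B. Gherbal, Necessary and sufficient optimality conditions for relaxed and strict control of forward-backward doubly SDEs with jumps under full and partial information, J. Syst. Sci. Complex. 33 (2020).
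\bibitem{Ant} F. Antonelli, Backward-forward stochastic differential equations, Ann. Appl. Probab. 3 (1993), 777--793.
\bibitem{AM} R. J. Aumann and M. Maschler, Repeated Games with Incomplete Information, MIT Press, 1995.
\bibitem{BMM} K. Bahlali, M. Mezerdi and B. Mezerdi, On the relaxed mean-field stochastic control problem, arXiv:1702.00464, 2017.
\bibitem{Bah} S. Bahlali, A general stochastic maximum principle for optimal control problems of forward-backward systems, arXiv:0801.4326, 2008.
\bibitem{CV} C. Castaing and M. Valadier, Convex Analysis and Measurable Multifunctions, Lecture Notes in Math. 580, Springer, 1977.
\bibitem{FOS} N. C. Framstad, B. {\O}ksendal and A. Sulem, Sufficient stochastic maximum principle for the optimal control of jump diffusions and applications to finance, J. Optim. Theory Appl. 121 (2004), 77--98.
\bibitem{Gra} L. M. Graves, Some mapping theorems, Duke Math. J. 17 (1950), 111--114.
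\bibitem{HPW} Y. Han, S. Peng and Z. Wu, Maximum principle for backward doubly stochastic control systems with applications, SIAM J. Control Optim. 48 (2010), 4224--4241.
\bibitem{HJX} M. Hu, S. Ji and X. Xue, A global stochastic maximum principle for fully coupled forward-backward stochastic systems, SIAM J. Control Optim. 56 (2018), 4309--4335.
\bibitem{Kro} V. F. Krotov, Global Methods in Optimal Control Theory, Marcel Dekker, 1996.
\bibitem{LS} G. Leitmann and H. Stalford, A sufficiency theorem for optimal control, J. Optim. Theory Appl. 8 (1971), 169--174.
\bibitem{PP} E. Pardoux and S. Peng, Backward doubly stochastic differential equations and systems of quasilinear SPDEs, Probab. Theory Related Fields 98 (1994), 209--227.
\bibitem{Peng} S. Peng, A general stochastic maximum principle for optimal control problems, SIAM J. Control Optim. 28 (1990), 966--979.
\bibitem{PS} S. Peng and Y. Shi, A type of time-symmetric forward-backward stochastic differential equations, C. R. Acad. Sci. Paris, Ser. I 336 (2003), 773--778.
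\bibitem{PW} S. Peng and Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control, SIAM J. Control Optim. 37 (1999), 825--843.
\bibitem{SS} A. Seierstad and K. Syds{\ae}ter, Sufficient conditions in optimal control theory, Internat. Econom. Rev. 18 (1977), 367--391.
\bibitem{SW} J. Song and M. Wang, On mean-field control problems for backward doubly stochastic systems, arXiv:2205.03013, 2022.
\bibitem{TL} S. Tang and X. Li, Necessary conditions for optimal control of stochastic systems with random jumps, SIAM J. Control Optim. 32 (1994), 1447--1475.
\bibitem{WSS} B. Wang, Y. Si and J. Shi, A general maximum principle for progressive optimal control of fully coupled forward-backward stochastic systems with jumps, arXiv:2407.04201, 2024.
\bibitem{ZS1} L. Zhang and Y. Shi, Maximum principle for forward-backward doubly stochastic control systems and applications, ESAIM Control Optim. Calc. Var. 17 (2011), 1174--1197.
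\bibitem{ZS2} L. Zhang and Y. Shi, General doubly stochastic maximum principle and its applications to optimal control of SPDEs, arXiv:1009.6061, 2010.
\bibitem{Zhou} X. Y. Zhou, Sufficient conditions of optimality for stochastic systems with controllable diffusions, IEEE Trans. Automat. Control 41 (1996), 1176--1179.
\bibitem{ZhuShi} Q. Zhu and Y. Shi, Forward-backward doubly stochastic differential equations with random jumps and stochastic partial differential-integral equations, arXiv:1005.2494, 2010.
\end{thebibliography}

\end{document}
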